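# Faithful backward explanations for histories of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward History eXplanation via Predicates (B-HXP) explains a long history of a Reinforcement Learning agent one short window at a time, redefining the predicate under study after each window. The successive predicates can drift away from the original goal. We prove that this drift can be bounded independently of the length of the history. We replace the predicate by a few nested predicates, or grades, and redefine them with random thresholds. We find the exact worst-case error law of this rule over all environments and horizons. Relative error $\varepsilon$ on probabilities down to $\rho$ is reached with $O(R^2)$ grades, where $R=\ln(1+1/\rho)/\varepsilon$. This is optimal. For $K$ windows, the best backward method needs $\Theta(R\min\{\sqrt K,R\})$ grades, and the best deterministic one needs $\Theta(RK)$.

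## 1 Introduction

A user who has watched a Reinforcement Learning (RL) agent reach a goal may ask which of its actions mattered. History eXplanation via Predicates (HXP) [1] describes the goal by a predicate $d$. It scores each action by how much more likely it makes $d$ than the alternative actions would have.

Exact scores are hard to compute over long horizons. Saulières, Cooper and Dupin de Saint-Cyr [2] therefore introduced Backward-HXP (B-HXP), which scores the last few actions, replaces $d$ by a predicate describing favourable earlier states, and repeats. They report two difficulties and leave both open. The intermediate predicates soon become too specific. Also, each predicate refers only to the previous one, so the link with $d$ is diluted.

This raises a question about the whole approach: *can predicates that are redefined from short windows stay faithful to the original goal over an arbitrarily long history?* Each redefinition discards information. The standard analyses of such repeated approximation give an error that grows with the number $K$ of windows, like $K$ for deterministic rules and like $\sqrt K$ for unbiased random ones.

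We show that the answer is yes. Our method keeps $M$ nested predicates, which sort the states into $M+1$ grades, and draws their thresholds at random. We prove the following.

- **The exact worst case (Theorem 1).** For every environment, horizon and convex loss, the error is at most that of an explicit pure death process. A two-state environment attains this bound in the limit. With evenly spaced grades, each estimate is at least as accurate as an average of $M$ independent simulations of the entire remaining history.
- **No dilution (Theorem 2).** With logarithmically spaced grades, relative error $\varepsilon$ on probabilities down to $\rho$ needs only $M=O(\varepsilon^{-2}\ln^2(1+1/\rho))$, whatever the horizon and the state space. With an extra logarithmic factor, all scores are accurate at once, and every displayed predicate is at least as generic as the one a full-horizon computation would give.
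- **Optimality (Theorem 3).** No backward method improves the number of grades by more than a constant factor, even with unlimited computation. Every deterministic method with a fixed number of grades gives the same score to some almost useless action and some almost indispensable one.

Theorem 1 also bounds the error of stochastic rounding in products of stochastic matrices, independently of the number of factors.

Section 2 sets up the problem. Section 3 presents the method and its guarantees, and Section 4 proves optimality. Section 5 discusses related work and Section 6 concludes.

## 2 History explanations and backward schemes

Let $\mathcal S$ be a finite set of states described by features, and let $\mathcal A$ be a finite set of at least two actions. The transition function $p_t(\cdot\mid s,a)$ and the policy $\pi_t$ may depend on time, as they do when time is a feature. Write
$$P_t(x,x')=p_t(x'\mid x,\pi_t(x)),\qquad P_{i,t}=P_iP_{i+1}\cdots P_{t-1},\qquad P_{t,t}=I .$$
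Distributions are row vectors and functions are column vectors. A predicate is identified with the set of states that satisfy it. We fix a history $H=(s_0,a_0,\dots,a_{k-1},s_k)$ and a predicate $d$.

**Definition 1 (utility and importance, after [1]).** Let $V_i=P_{i,k}\mathbf 1_d$. The utility of action $a$ at time $i$, and the importance of $a_i$, are
$$Q_i(a)=\sum_x p_i(x\mid s_i,a)V_{i+1}(x),\qquad \mathrm{imp}_i=Q_i(a_i)-\operatorname*{avg}_{a\ne a_i}Q_i(a).$$

Thus all horizons end with the history. Utilities may be very small, so we measure errors on a relative scale with a floor $\rho\in(0,1]$. Throughout, $0<\varepsilon\le 1/20$ and
$$\mathrm{err}(\hat v,v)=\ln\frac{\hat v+\rho}{v+\rho},\qquad \lambda=\ln\Big(1+\frac1\rho\Big),\qquad R=\frac\lambda\varepsilon .$$
For $\rho=1$, this is the additive error up to a factor of 2.

**Definition 2 (backward scheme).** A *backward scheme* with $q$ grades and window length $l$ keeps a time $t$ and a labelling $\mathcal S\to\{0,\dots,q-1\}$. Initially $t=k$ and the labelling is determined by $d$. In one round, the scheme:

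1. reads $t$, the labelling, $H$, and $p_i,\pi_i$ for $\max(0,t-l)\le i<t$;
2. chooses a *cut* $t'$ with $\max(0,t-l)\le t'<t$;
3. reports estimates $\hat Q_i(a)\in[0,1]$ for $t'\le i<t$ and $a\in\mathcal A$;
4. sets $t=t'$ and chooses a new labelling.

It stops at $t=0$. Nothing else is kept between rounds, except that a randomised scheme may consult a random seed throughout. The scheme is *$\varepsilon$-faithful* if $\mathbb E\,\mathrm{err}(\hat Q_i(a),Q_i(a))^2\le\varepsilon^2$ for every problem, history, time $i$ and action $a$.

The operations of a round may be any measurable functions. A labelling can be stored as $q-1$ nested predicates, or as $\lceil\log_2q\rceil$ arbitrary ones.

B-HXP follows this pattern with $q=2$, once its horizons are made to end with the window. It cuts at the most important action, computes $u=P_{t',t}\mathbf 1_{d'}$ for its current predicate $d'$, and forms the classifier $\{x:u(x)\ge u(s_{t'})\}$. It then simplifies this classifier with a probabilistic abductive explanation (PAXp) [3]. A set of features is a *weak PAXp* of a predicate at $s$ if the predicate holds in a proportion at least $\delta$ of the states that agree with $s$ on those features.

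## 3 Graded B-HXP

### 3.1 The method

We use the following example throughout this section.

**Example 1.** A courier transports a parcel for $k$ steps. The states are *held* and *lost*, the latter being absorbing, and $d$ is *held*. Fix $v\in(0,1)$. The action *carry*, which the policy always chooses, keeps the parcel with probability $v^{1/k}$. The action *drop* loses it. In a successful history, the first action has importance $v$. The B-HXP classifier is *held* at every round, so the score computed from it is at least $v^{l/k}$. This tends to 1 as $k$ grows, whatever $v$ is.

The risk within one window is too small to change the predicate. A random threshold registers it with the right small probability.

**Definition 3 (graded predicate).** A *grid* is a sequence $0=g_0<g_1<\dots<g_M=1$ whose gaps $\Delta_j=g_j-g_{j-1}$ are nondecreasing. A *graded predicate* is a chain $d_1\supseteq\dots\supseteq d_M$. We identify it with the grid-valued function $W=\sum_j\Delta_j\mathbf 1_{d_j}$.

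The *uniform grid* is $g_j=j/M$. The *logarithmic grid* is $g_j=\rho(e^{\lambda j/M}-1)$.

**Algorithm 1 (Graded B-HXP).** Start with $t=k$ and $W=\mathbf 1_d$. While $t>0$:

1. For each time $i$ in the window and each action $a$, compute $\hat Q_i(a)=p_i(\cdot\mid s_i,a)P_{i+1,t}W$.
2. Choose a cut $t'$ and report the estimates for $t'\le i<t$.
3. Draw fresh independent thresholds $\theta_j$, uniform on $(g_{j-1},g_j)$, for $1\le j\le M$.
4. Set $d_j\leftarrow\{x:(P_{t',t}W)(x)\ge\theta_j\}$ for every $j$.
5. Set $W\leftarrow\sum_j\Delta_j\mathbf 1_{d_j}$ and $t\leftarrow t'$.

The cut may depend on everything computed so far. In particular, it may be the time of the most important action, as in B-HXP.

Count $k$ as a cut. For a time $i$, let $t$ be the smallest cut with $t\ge i$, let $W$ be the graded predicate at that cut, and put $\hat V_i=P_{i,t}W$. The reported estimate is then $\hat Q_i(a)=p_i(\cdot\mid s_i,a)\hat V_{i+1}$.

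**Definition 4 (death process).** Let $J(\tau)$ be the continuous-time chain on $\{0,\dots,M\}$ that starts at $M$ and jumps from $m\ge1$ to $m-1$ at rate $g_m/\Delta_m$. Put $Z_v=g_{J(\ln(1/v))}$ for $0<v\le1$, and $Z_0=0$.

On the uniform grid the rate is $m$, so $MZ_v$ is binomial with parameters $M$ and $v$.

**Example 1 (continued).** Take $l=1$ and $k$ large. If *held* has grade $m\ge1$, one round lowers this grade by one with probability $(1-v^{1/k})g_m/\Delta_m$, and otherwise leaves it unchanged. Since $k(1-v^{1/k})\to\ln(1/v)$, the law of $\hat V_0(\textit{held})$ converges to that of $Z_v$.

### 3.2 The worst case

We now show that no environment is worse than Example 1. Redefinition adds noise at a state only if its successors have different grades. Averaging over those successors also reduces the dispersion of the grades. The next lemma builds a potential in which this reduction pays for the noise.

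A distribution of grades is described by its tail probabilities, which form a point of
$$\Omega=\{y\in\mathbb R^M:1\ge y_1\ge\dots\ge y_M\ge0\}.$$
Write $y'\preceq y$ if $\sum_{j>i}\Delta_jy'_j\le\sum_{j>i}\Delta_jy_j$ for $0\le i<M$, with equality for $i=0$.

**Lemma 1.** *For every continuous convex $\varphi:[0,1]\to\mathbb R$, there is a continuous $\Phi:\Omega\to\mathbb R$ such that:*

- *(a) $\Phi(v,\dots,v)=\mathbb E\varphi(Z_v)$;*
- *(b) $\Phi(y)\ge\varphi(\sum_j\Delta_jy_j)$;*
- *(c) $\Phi$ is concave in each coordinate separately;*
- *(d) $y'\preceq y$ implies $\Phi(y')\le\Phi(y)$.*

*Proof.* We use two facts about death chains, that is, chains whose only jumps are $m\to m-1$. Their semigroups preserve nondecreasing functions. Also, lowering the rates can only raise the expectation of a nondecreasing function. Both follow by coupling two chains so that, at a common state, they jump together at the smaller of their rates.

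*Construction.* Put $Df(m)=(f(m)-f(m-1))/\Delta_m$. We also write $\varphi$ for $m\mapsto\varphi(g_m)$, so $D\varphi$ is nondecreasing. Define generators of death chains by
$$A_if(m)=-(g_m-g_i)\,Df(m)\quad\text{on }\{i,\dots,M\},$$
$$B_ih(m)=-(g_{m-1}-g_i)\,Dh(m)\quad\text{on }\{i+1,\dots,M\}.$$
Each takes the value 0 at its lowest state, where the coefficient vanishes. Functions are restricted to smaller domains when needed. For $m>i$,
$$DA_if(m)=\frac{-(g_m-g_i)Df(m)+(g_{m-1}-g_i)Df(m-1)}{\Delta_m}=B_iDf(m)-Df(m).$$
Hence
$$De^{\tau A_i}=e^{-\tau}e^{\tau B_i}D.\tag{1}$$

Suppose first that $y_M>0$. Put $y_0=1$ and $\tau_i=\ln(y_i/y_{i+1})\ge0$ for $0\le i<M$. Define
$$\Lambda_jf=\big[e^{\tau_{M-1}A_{M-1}}\cdots e^{\tau_jA_j}f\big](M),\qquad \Phi(y)=\Lambda_0\varphi,$$
with $\Lambda_Mf=f(M)$. Each $\Lambda_j$ is the expectation under a distribution on $\{j,\dots,M\}$. The formula for $\Phi$ is smooth on $(0,\infty)^M$, so we may differentiate it. Property (a) holds because $A_0$ is the generator of $J$.

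*First derivatives.* For $1\le j\le M$, let
$$f_j=e^{\tau_{j-1}A_{j-1}}\cdots e^{\tau_0A_0}\varphi,\qquad h_j=e^{\tau_{j-1}B_{j-1}}\cdots e^{\tau_0B_0}D\varphi .$$
The function $h_j$ is nondecreasing on $\{j,\dots,M\}$, and (1) gives $Df_j=y_jh_j$.

The coordinate $y_j$ appears only in $\tau_{j-1}$ and, if $j<M$, in $\tau_j$. Since $A_M=0$, in all cases
$$y_j\,\partial_j\Phi=\Lambda_j(A_j-A_{j-1})f_j=\Delta_j\Lambda_jDf_j .$$
Therefore
$$\partial_j\Phi=\Delta_j\psi_j,\qquad\text{where }\psi_j=\Lambda_jh_j.\tag{2}$$

*Property (b).* If $\varphi$ is the identity, then every $\psi_j$ equals 1 and $\Phi(1,\dots,1)=1$. So the mean of $g_m$ under $\Lambda_0$ is $\sum_j\Delta_jy_j$. Jensen's inequality gives (b) for general $\varphi$.

*Property (c).* Differentiating once more,
$$y_j\,\partial_j\psi_j=\Lambda_j(A_j-B_{j-1})h_j .$$
The function $(A_j-B_{j-1})h_j$ vanishes at $j$. At $m>j$ it equals $-(\Delta_m-\Delta_j)Dh_j(m)$. This is nonpositive, because both the gaps and $h_j$ are nondecreasing. Thus $\partial_j^2\Phi\le0$.

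*Property (d).* The rates of $B_j$ are at most those of $A_j$, so
$$\psi_{j+1}-\psi_j=\Lambda_{j+1}\big(e^{\tau_jB_j}h_j-e^{\tau_jA_j}h_j\big)\ge0 .$$
Let $y'\preceq y$. By (2) and summation by parts, the derivative of $\Phi$ along the segment from $y'$ to $y$ is
$$\sum_{i=1}^{M-1}(\psi_{i+1}-\psi_i)\sum_{j>i}\Delta_j(y_j-y'_j)\ge0 .$$

*The boundary.* We have $|\psi_j|\le\max|D\varphi|$. So $\Phi$ is Lipschitz on $\Omega\cap\{y_M>0\}$ and extends continuously to $\Omega$. The four properties extend by replacing each $y$ with $(1-s)y+s(1,\dots,1)$ and letting $s\downarrow0$. ∎

The potential cannot increase in expectation during a round.

**Lemma 2.** *Let $W$ be a graded predicate, $P$ a stochastic matrix and $\nu$ a distribution. Put $u=PW$, and draw thresholds as in Algorithm 1. Let*
$$y_j=(\nu P)\{W\ge g_j\},\qquad Y_j=\nu\{u\ge\theta_j\}.$$
*Then $\mathbb E\Phi(Y)\le\Phi(y)$.*

*Proof.* The $Y_j$ are independent, and $Y_j$ lies between $\nu\{u\ge g_j\}$ and $\nu\{u>g_{j-1}\}$. The product of these intervals is contained in $\Omega$. By (c), we may apply Jensen's inequality one coordinate at a time, which gives $\mathbb E\Phi(Y)\le\Phi(\mathbb EY)$. Next,
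$$\sum_{j>i}\Delta_j\mathbb EY_j=\int_{g_i}^1\nu\{u\ge\theta\}\,d\theta=\nu\,(PW-g_i)_+\le\nu P\,(W-g_i)_+=\sum_{j>i}\Delta_jy_j,$$
with equality for $i=0$. So $\mathbb EY\preceq y$, and (d) completes the proof. ∎

**Theorem 1.** *Run Algorithm 1 on any problem, with any grid and any rule for choosing cuts. Fix a time $i$ and a distribution $\mu$, and put $v=\mu V_i$ and $\hat v=\mu\hat V_i$. Then $\mathbb E\hat v=v$, and for every continuous convex $\varphi$,*
$$\mathbb E\varphi(\hat v)\le\mathbb E\varphi(Z_v).$$
*For each grid, $v$ and $\varphi$, this bound is the best possible.*

*Proof.* Let $k=t_0>t_1>\cdots$ be the cuts and $W_0,W_1,\dots$ their graded predicates. Let $n^*$ be the last index with $t_n\ge i$. The cut $t_{n+1}$ is chosen before the thresholds that define $W_{n+1}$ are drawn. Hence $n^*$ is a bounded stopping time for the information available just after each choice of cut.

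For $n\le n^*$, put $y^{(n)}_j=(\mu P_{i,t_n})\{W_n\ge g_j\}$. On the event $n<n^*$, apply Lemma 2 conditionally, with $\nu=\mu P_{i,t_{n+1}}$ and $P=P_{t_{n+1},t_n}$. It shows that $\Phi(y^{(\min(n,n^*))})$ is a supermartingale. We have $y^{(0)}=(v,\dots,v)$ and $\hat v=\sum_j\Delta_jy_j^{(n^*)}$. By (b) and (a),
$$\mathbb E\varphi(\hat v)\le\mathbb E\Phi(y^{(n^*)})\le\Phi(v,\dots,v)=\mathbb E\varphi(Z_v).$$
The proof of (b) shows that $\mathbb EZ_v=v$, so taking $\varphi(x)=\pm x$ gives $\mathbb E\hat v=v$. Example 1 proves sharpness for $0<v<1$. For $v\in\{0,1\}$, both sides equal $\varphi(v)$. ∎

On the uniform grid, we obtain $\operatorname{Var}\hat v\le v(1-v)/M$ and all the binomial Chernoff bounds, for every horizon.

### 3.3 Guarantees for explanations

For relative error, it remains to study $Z_v$.

**Lemma 3.** *Suppose that $\Delta_m\le\eta(g_m+\rho)$ for all $m$. If $r\notin(0,1)$ and $\eta(|r|+2)\le1/2$, then*
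$$\mathbb E\Big(\frac{Z_v+\rho}{v+\rho}\Big)^r\le e^{\eta\lambda r(r-1)}.$$

*Proof.* The case $v=0$ is trivial. Otherwise, let $f(x)=(x+\rho)^r$, and for $0\le\tau\le\ln(1/v)$ put $c=ve^\tau\le1$ and $F(\tau)=\mathbb Ef(c\,g_{J(\tau)})$.

The state $J(\tau)=0$ contributes nothing to $F'(\tau)$. For $J(\tau)=m\ge1$, put $x=cg_m$ and $h=c\Delta_m\le\eta(x+\rho)$. The jump rate is $x/h$, so the contribution is
$$xf'(x)+\frac xh\big(f(x-h)-f(x)\big)\le\frac{xh}2\max_{[x-h,x]}f''\le\eta\,r(r-1)\frac{x}{x+\rho}f(x).$$
The last step uses $(1-\eta)^{-(|r|+2)}\le2$. Since $x\le c$, we get $F'\le\eta r(r-1)\frac c{c+\rho}F$. Finally,
$$\int_0^{\ln(1/v)}\frac{c}{c+\rho}\,d\tau=\ln\frac{1+\rho}{v+\rho}\le\lambda .\qquad∎$$

**Theorem 2.** *Use the logarithmic grid, and let $v,\hat v$ be as in Theorem 1. If $M\ge3R^2$, then $\mathbb E\,\mathrm{err}(\hat v,v)^2\le\varepsilon^2$, so Algorithm 1 is $\varepsilon$-faithful for histories of every length. Moreover, for every $M$,*
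$$\Pr\big(|\mathrm{err}(\hat v,v)|>\varepsilon\big)\le2e^{-M/(8R^2)}.$$

*Proof.* The logarithmic grid satisfies the hypothesis of Lemma 3 with $\eta=\lambda/M$. Write $E=\mathrm{err}(\hat v,v)$. The function $f$ in that lemma is convex, so Theorem 1 gives $\mathbb Ee^{rE}\le e^{\eta\lambda r(r-1)}$ for the same values of $r$.

If $M\ge3R^2$, then $\eta\le1/6$ and we may take $r=\pm1$. Since $E^2\le e^E+e^{-E}-2$,
$$\mathbb EE^2\le e^{2\eta\lambda}-1\le e^{2\varepsilon^2/3}-1\le\varepsilon^2 .$$

For the tail, let $r=\varepsilon/(4\eta\lambda)$. If $r<1$, the claimed bound exceeds 1. Otherwise $\eta(r+2)\le3\varepsilon/(4\lambda)\le1/2$, so $\mathbb Ee^{\pm rE}\le e^{2\eta\lambda r^2}$. Markov's inequality gives the bound $2e^{2\eta\lambda r^2-r\varepsilon}=2e^{-M/(8R^2)}$. ∎

We now address the two difficulties reported in [2]. At a cut $t$, display the predicate
$$d_t^*=\{x:W(x)+\rho\ge e^{-2\varepsilon}(W(s_t)+\rho)\},$$
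which is one of the $d_j$ or the whole state space. We compare it with
$$d_t^{\,\mathrm{ideal}}=\{x:V_t(x)\ge V_t(s_t)\},$$
the B-HXP classifier computed from the original goal over the whole remaining horizon.

**Corollary 1.** *Let $0<\beta<1$, and use the logarithmic grid with $M\ge8R^2\ln(2k|\mathcal S|/\beta)$. With probability at least $1-\beta$, the following hold at all times $i$ and all cuts $t$.*

1. *The reported score differs from $\mathrm{imp}_i$ by at most $(e^\varepsilon-1)\big(Q_i(a_i)+\operatorname{avg}_{a\ne a_i}Q_i(a)+2\rho\big)$.*
2. *We have $d_t^{\,\mathrm{ideal}}\subseteq d_t^*\subseteq\{x:V_t(x)+\rho\ge e^{-4\varepsilon}(V_t(s_t)+\rho)\}$.*

*Proof.* By Theorem 2 and a union bound, with probability at least $1-\beta$,
$$e^{-\varepsilon}(V_i+\rho)\le\hat V_i+\rho\le e^\varepsilon(V_i+\rho)$$
at every state and every $i<k$. Also $\hat V_k=V_k$. Averaging over successors gives $|\hat Q_i(a)-Q_i(a)|\le(e^\varepsilon-1)(Q_i(a)+\rho)$, which proves the first claim. At a cut, $\hat V_t=W$. Applying the inequalities at $x$ and at $s_t$ proves both inclusions. ∎

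By the first inclusion, every weak PAXp of the ideal classifier is a weak PAXp of $d_t^*$. Redefinition therefore never forces a more specific explanation. By the second, every weak PAXp of $d_t^*$ carries a guarantee about the original goal $d$. These PAXp's are shown to the user but are not fed back into the algorithm.

Few grades do not imply short formulas or fast computation in every environment. If $k$ steps draw a random assignment and $d$ is a CNF formula, then faithful estimates with $\rho=2^{-k}$ decide satisfiability, although $R=O(k/\varepsilon)$. Here is a class in which both short formulas and fast computation are obtained.

**Definition 5 (resource problem).** A state consists of a mode $z\in\mathcal Z$ and a level $y\in\{0,\dots,y_{\max}\}$, such as an amount of fuel. Every action has at most $b$ outcomes. Under the policy, the list of outcomes and their probabilities depend only on the time and the mode. Each such outcome sets the next mode and applies a nondecreasing map to the level. Raising the level never makes $d$ false.

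Exact scores are #P-hard even with one mode. Indeed, let step $t$ subtract a given integer with probability $1/2$, stopping at level 0, and let $d$ be $y\ge1$. The utility then counts the solutions of a knapsack instance.

**Proposition 1.** *In a resource problem, every predicate built by Algorithm 1 has the form*
$$\bigvee_{z\in\mathcal Z}(\text{mode}=z\ \wedge\ \text{level}\ge c_z).$$
*With $l=1$, the guarantees of Corollary 1 are obtained with $\tilde O\big(kb(|\mathcal Z|R^2+|\mathcal A|)\big)$ arithmetic operations and evaluations of the model. Here $\tilde O$ hides polylogarithmic factors in $k,|\mathcal S|,R$ and $1/\beta$.*

*Proof.* If $W$ is nondecreasing in the level, then so is $P_tW$, and so are the indicators of its superlevel sets. The form of the predicates follows by induction. In each round, each of the $M|\mathcal Z|$ numbers $c_z$ is found by binary search on the level. Each probe evaluates $W$ at no more than $b$ states, by binary search on the grade. The scores need $b|\mathcal A|$ further evaluations of $W$ per round. ∎

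**Remark (stochastic rounding).** Theorem 1 also holds if each entry of $PW$ is rounded independently and without bias to a neighbouring grid point. In Lemma 2, let $Y_j$ be the $\nu$-mass of the states rounded to at least $g_j$. It depends only on the roundings of entries in $(g_{j-1},g_j)$. So the $Y_j$ are still independent, with the same means and in the same intervals. Any grid-valued initial vector is also allowed, since $y\preceq(v,\dots,v)$ when $v=\sum_j\Delta_jy_j$.

The floating-point numbers in $[0,1]$, subnormals included, form a grid. They satisfy the gap hypothesis of Lemma 3, with $\eta$ the machine epsilon and $\rho$ the smallest normal number. So if $\eta\le1/6$, applying any number of stochastic matrices, with one stochastic rounding per entry and per product, gives $\mathbb E\,\mathrm{err}^2\le e^{2\eta\lambda}-1$ in each entry.

## 4 Optimality

A general backward scheme need not use grades as utilities. It may treat its whole labelling as one block of memory. We prove matching lower bounds in this generality.

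### 4.1 Description of the problems

Let $K=\lceil k/l\rceil\ge2$ and $T=K-1$. The states are $\top,\bot,1,\dots,N$, and $d$ says that the state is not $\bot$. The history stays in $\top$.

There are two actions, which differ only in state $\top$ at time 0. There, the action of the policy stays in $\top$, and the other action $a'$ leads to a *query state* $z\in\{1,\dots,N\}$.

The remaining transitions are given by vectors $X_0,\dots,X_{T-1}\in[0,\infty)^N$. At time $(T-j)l$, state $i\in\{1,\dots,N\}$ stays in place with probability $e^{-X_{j,i}}$ and otherwise moves to $\bot$. Nothing else moves. Thus
$$Q_0(a')=\exp\Big(-\sum_jX_{j,z}\Big),\qquad \mathrm{imp}_0=1-Q_0(a').$$

When $nl<t\le(n+1)l$, the only multiple of $l$ in the window is $nl$. A scheme cannot skip such a block of times. So it reads $X_0,\dots,X_{T-1}$ in order, and reads $z$ last.

Fix the seed, and let $C_j$ be the time and labelling just after the scheme leaves the block in which it reads $X_j$. Then $C_j$ is a function of $C_{j-1}$ and $X_j$, where $C_{-1}$ is fixed. It takes at most
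$$\Gamma=l\,q^{N+2}$$
values, and $\hat Q_0(a')$ is a function of $C_{T-1}$ and $z$. We call any such sequence $(C_j)$ a *machine of size $\Gamma$*. Note that $\Gamma^{1/N}\to q$ as $N\to\infty$.

### 4.2 Matching bounds

The first lemma is a real-valued version of the rectangle argument of Wang [4].

**Lemma 4.** *Consider a machine of size $\Gamma$. Let $a>0$ and $0<\gamma<aT/(2e(2\Gamma)^{1/N})$. There are two inputs that reach the same $C_{T-1}$ and whose totals $y,y'$ in some coordinate satisfy $y<a$ and $y'\ge y+\gamma$.*

*Proof.* For a reachable value $c$ of $C_j$, let $\mathrm{lo}_j(c)$ and $\mathrm{hi}_j(c)$ be the coordinatewise infimum and supremum of $X_0+\dots+X_j$ over the inputs that reach $c$. Both are 0 for $j=-1$.

Fix $x\in(0,a)^N$. Feed the machine $X_j=x-\mathrm{lo}_{j-1}(c_{j-1})$, where $c_{j-1}$ is its current value. Appending $X_j$ to every input that reaches $c_{j-1}$ shows that
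$$\mathrm{lo}_j(c_j)\le x,\qquad \mathrm{hi}_j(c_j)\ge\mathrm{hi}_{j-1}(c_{j-1})+X_j .$$
In particular, each $X_j$ is nonnegative. Summing gives
$$\mathrm{hi}_{T-1}(c_{T-1})-\mathrm{lo}_{T-1}(c_{T-1})\ge\sum_{j=0}^{T-1}\big(x-\mathrm{lo}_j(c_j)\big).\tag{3}$$

Now take $x$ uniform in $(0,a)^N$, and let $r=Na/(e(2\Gamma)^{1/N})$. If $\|x-\mathrm{lo}_j(c_j)\|_1\le r$, then $x$ lies in one of at most $\Gamma$ fixed simplices, each of volume $r^N/N!$. This has probability at most $\Gamma(er/(Na))^N=1/2$.

So for some $x$, the right side of (3) has $\ell_1$ norm at least $Tr/2$. One of its coordinates is then at least $Tr/(2N)>\gamma$. Choose two inputs close enough to the infimum and the supremum in that coordinate. ∎

For randomised schemes, we show that an accurate machine must store the running totals at almost every scale, including scales much finer than its final error.

**Lemma 5.** *For each $T\ge1$, there are independent random vectors $X_0,\dots,X_{T-1}\in[0,\infty)^N$, with sum in $[0,3T]^N$, that have the following property. Let $0<\sigma\le1$. If a machine of size $\Gamma$ has an output $O=O(C_{T-1})$ with*
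$$\mathbb E\Big\|O-\sum_jX_j\Big\|_2^2\le N\sigma^2T,$$
*then $\Gamma^{1/N}\ge c_0T/\sigma$, where $c_0>0$ is an absolute constant.*

*Proof.* Put $w_0=T$. For $1\le j<T$, put $w_j=32^n$, where $64^n$ is the largest power of 64 dividing $j$. Let $X_j$ be uniform on $[0,w_j]^N$. Then
$$\sum_jw_j\le T+\sum_{n\ge0}\frac{T}{64^n}32^n=3T .$$

*The error martingale.* Let $G_t=\mathbb E[O-\sum_jX_j\mid X_0,\dots,X_t]$, with no conditioning when $t<0$. By independence, the vector
$$Y_t=G_t+\sum_{j\le t}X_j=\mathbb E[O\mid C_t]-\sum_{j>t}\mathbb EX_j$$
is a function of $C_t$. For an integer $s\ge0$, put
$$Y_t^s=G_{t-64^s}+\sum_{j\le t}X_j .$$
The increments of $G$ are orthogonal, and their expected squared norms sum to at most $N\sigma^2T$. Each increment occurs in $Y_t-Y_t^s$ for at most $64^s$ values of $t$. By Cauchy–Schwarz,
$$\frac1{NT}\sum_{t=0}^{T-1}\mathbb E\|Y_t-Y_t^s\|_1\le\sigma8^s.\tag{4}$$

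*Scales.* Let $r_s=\sigma16^s$, and let $S$ be the largest integer with $r_S\le T$. Take an independent shift $\xi$, uniform on $[0,r_S)^N$. Write $[y]_s=\lfloor(y+\xi)/r_s\rfloor$, coordinatewise, so that $[y]_s$ determines $[y]_{s+1}$. Let $\mathrm{Ent}$ denote Shannon entropy conditional on $\xi$. For each $t$,
$$\ln\Gamma\ge\mathrm{Ent}([Y_t]_0)\ge\sum_{s=0}^{S-1}\Big(\mathrm{Ent}([Y_t]_s)-\mathrm{Ent}([Y_t]_{s+1})\Big).\tag{5}$$

*Each scale of $Y_t^s$ has almost full entropy.* Let $j=64^s\lfloor t/64^s\rfloor$. Then $w_j\ge\min(32^s,T)$, and $X_j$ is independent of $Y_t^s-X_j$.

Condition on $\xi$ and on $Y_t^s-X_j$. The coordinates of $Y_t^s$ become independent and uniform on intervals of length $w_j$. With probability at least $1-2r_{s+1}/w_j$, a given coordinate falls in a cell of scale $s+1$ that lies entirely within its interval. Given that cell, its 16 subcells are equally likely. Since conditioning reduces entropy,
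$$\mathrm{Ent}([Y^s_t]_s)-\mathrm{Ent}([Y^s_t]_{s+1})\ge N\ln16\,\Big(1-\frac{2r_{s+1}}{\min(32^s,T)}\Big).\tag{6}$$
Moreover, $\sum_{s<S}r_{s+1}/\min(32^s,T)\le32+16/15<34$.

*Passing from $Y_t^s$ to $Y_t$.* An integer-valued variable with mean absolute value $x>0$ has entropy at most
$$\ln(1+2x)+x\ln(1+1/x)\le3\sqrt x .$$
This follows from Gibbs' inequality against the law proportional to $(x/(1+x))^{|n|}$, and from $\ln(1+y)\le\sqrt y$. The bound $3\sqrt x$ also holds for $x=0$.

For $m\in\{s,s+1\}$, let $U=[Y_t]_m-[Y_t^s]_m$. The random shift gives $\mathbb E\|U\|_1=\mathbb E\|Y_t-Y_t^s\|_1/r_m$. Also,
$$\big|\mathrm{Ent}([Y_t]_m)-\mathrm{Ent}([Y_t^s]_m)\big|\le\mathrm{Ent}(U)\le3\sum_{i=1}^N\sqrt{\mathbb E|U_i|}.$$
By (4) and concavity, the average of the right side over $t$ is at most $3N2^{-s/2}$.

Average (5) over $t$ and use (6). Since $6\sum_{s\ge0}2^{-s/2}<21$,
$$\frac{\ln\Gamma}N\ge(S-68)\ln16-21\ge\ln\frac T\sigma-213 .\qquad∎$$

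**Theorem 3.** *Let $K=\lceil k/l\rceil\ge2$. The least number of grades for which an $\varepsilon$-faithful backward scheme exists on every finite state space is*
$$\Theta\big(R\min\{\sqrt K,R\}\big)\ \text{ for randomised schemes},\qquad \Theta(RK)\ \text{ for deterministic schemes}.$$
*The implied constants are absolute.*

*Proof. Upper bounds.* Theorem 2 gives $O(R^2)$. The other two upper bounds are the standard ones. Use the logarithmic grid and cut at the left end of each window, so that there are $K$ rounds. At each state, a redefinition changes $\ln(\rho+\cdot)$ by at most $\eta=\lambda/M$. This also holds for fixed thresholds. Stochastic matrices preserve pointwise ratio bounds, so the total error is at most $K\eta$. Hence $M=\lceil RK\rceil$ suffices deterministically.

With random thresholds, the quantity $\rho+\sum_j\Delta_jy_j^{(n)}$ from the proof of Theorem 1, stopped at $n^*$, is a martingale. The increments $\zeta$ of its logarithm satisfy $|\zeta|\le\eta$. If $\eta\le1$, then $1+\zeta\le e^\zeta\le1+\zeta+\zeta^2$, so their conditional means lie in $[-\eta^2,0]$. The root mean square error is therefore at most $\eta\sqrt K+\eta^2K$. This is at most $\varepsilon$ when $M\ge2R\sqrt K$.

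*Deterministic lower bound.* Use the problems of Section 4.1. For large $N$, Lemma 4 applies with $a=\lambda$ and $\gamma=\lambda T/(6q)$. Take the coordinate it provides as the query state. The two problems receive the same estimate, so
$$\ln(e^{-y}+\rho)-\ln(e^{-y'}+\rho)\le2\varepsilon .$$
On $[0,\lambda+1]$, the function $-\ln(e^{-y}+\rho)$ has derivative $1/(1+\rho e^y)\ge1/(1+2e)>1/7$. Hence $\min(1,\gamma)\le14\varepsilon<1$. This gives $q\ge RT/84\ge RK/168$.

*Randomised lower bound.* Let $T'=\min(T,\lfloor R^2/81\rfloor)$. It is at least 1, because $R\ge20\ln2$. Take the $T'$ vectors $X_j$ of Lemma 5, and put $\kappa=\lambda/(3T')$. Use the vectors $\kappa X_j$ in Section 4.1, followed by zero vectors. Then $Q_0(a')\in[e^{-\lambda},1]$.

For each query state $z$, clip the scheme's estimate to this interval, call the result $\hat v_z$, and put $O_z=-\kappa^{-1}\ln\hat v_z$. Clipping does not increase the error. On this interval $(x+\rho)/x\le3$, so $|\ln x-\ln x'|\le3|\mathrm{err}(x,x')|$. Sum the faithfulness guarantee over $z$ and average over the inputs. For some fixed seed,
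$$\mathbb E\Big\|O-\sum_jX_j\Big\|_2^2\le N(3\varepsilon/\kappa)^2=N\sigma^2T',\qquad\text{where }\sigma=\frac{9\sqrt{T'}}R\le1 .$$
The vector $O$ is a function of $C_{T'-1}$. Applying Lemma 5 and letting $N\to\infty$ gives $q\ge c_0R\sqrt{T'}/9$. Since $T'\ge\min(K/2,R^2/162)$, the bound follows. ∎

With too few grades, the scores of a deterministic scheme carry no information in the worst case.

**Corollary 2.** *For every deterministic backward scheme with $q$ grades, there are two problems with the same history on which it reports the same score for $a_0$, although*
$$\mathrm{imp}_0\le\sqrt{q/T}\ \text{ in one},\qquad \mathrm{imp}_0\ge1-e^{-\sqrt{T/q}/6}\ \text{ in the other}.$$

*Proof.* Apply Lemma 4 with $a=\sqrt{q/T}$, $\gamma=aT/(6q)$ and $N$ large. The two importances are $1-e^{-y}$ and $1-e^{-y'}$. ∎

In particular, no deterministic rule for selecting PAXp's from the current window can remove dilution.

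## 5 Related work

HXP is due to [1], and the backward redefinition of predicates to [2]. Both study computational complexity, and [2] evaluates faithfulness on examples.

With $M=1$, step 4 of Algorithm 1 is the update of the evolving set process of Morris and Peres [5], which is closely related to the duals of Diaconis and Fill [6]. On the uniform grid, our potential is the expectation of $\varphi$ at an average of independent Bernoulli variables. Lemma 1(d) then belongs to the comparison inequalities of Hoeffding [7] and Gleser [8]. Relative error requires unequal gaps and hence the general construction. Identity (1) is an intertwining of the kind studied by Chafaï and Joulin [9].

General analyses of stochastic rounding give errors that grow like the square root of the number of operations [10]; see the 2026 survey [11]. Croci and Giles [12] obtain stronger bounds for the heat equation by using its structure. Aysal, Coates and Rabbat [13] analyse unbiased quantisation for consensus with a fixed averaging matrix. Frasca and Hendrickx [14] obtain time-uniform variance bounds for random linear averaging by charging the error to the decrease of disagreement, a principle that our potential shares. To our knowledge, neither the exact worst case nor a horizon-free relative bound was known for arbitrary sequences of stochastic matrices.

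The approximation schemes of Halman et al. [15] round monotone value functions deterministically, with a number of levels proportional to the horizon. Proposition 1 uses the same representation by breakpoints. Their schemes also optimise the policy, whereas ours evaluates a given one.

Our lower bounds are related to approximate counting [16, 17] and to streaming products of probabilities [18]. Those works determine the number of bits up to a constant factor. Theorem 3 requires the number of bits per state up to an additive constant, for each horizon. Lemma 4 adapts [4]. Lemma 5 borrows the averaging of information over time from Braverman, Garg and Woodruff [19], and inputs with interleaved scales from Aden-Ali et al. [17]. It also uses the decomposition of entropy by scales, as in Hochman [20], and freezes recent errors in the manner of Fournier and Printems [21].

## 6 Conclusion

Backward redefinition of predicates can remain faithful over histories of any length. This requires randomisation and $\Theta(R^2)$ grades, which can be stored in $2\log_2R+O(1)$ Boolean predicates. For our rule, the hardest environment has only two states.

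The results have limits. Like B-HXP, the method assumes that the transition function is known, and it uses exact utilities within each window. We prove that the predicates are short and quickly computed only for resource problems. The lower bounds use time-dependent transitions, and their constants are not optimised. We have not tested the method with users.

A natural next step is to find wider classes of factored environments in which graded predicates stay short. Another is to determine when simplified predicates can be fed back into the algorithm without losing the guarantee.
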